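# Sharp Limits on Learning Causal Graphs with Latent Confounders and Post-treatment Selection from Interventional Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions reveal causal directions even under latent confounding, but this can fail when samples are filtered after treatment. Luo et al. (2025) recover part of the structure from conditional independences and leave open the inducing paths whose nodes are all of Type II. We determine how far any method can go, given the exact selected distributions. For every design of hard interventions that targets each of $N$ variables, the largest number of different explanations of the data is exactly the number of acyclic orientations of the graph of pairs never targeted together. Single-target experiments can therefore leave all $N!$ causal orders possible, even under faithfulness and arbitrarily mild selection. We then ask whether counting the discarded samples helps, and find a sharp threshold. If all experiments of size at most $k$ are run except those containing one given pair, retention rates restore identifiability if and only if $k\ge N/2$. Finally, $\Theta(N^2/k^2)$ experiments of size at most $k$ are necessary and sufficient to identify the selection, with or without adaptivity and retention rates.

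## 1 Introduction

Interventional causal discovery rests on an asymmetry: perturbing a cause moves its effects, while perturbing an effect leaves its causes alone. *Post-treatment selection* breaks this asymmetry. When only the cells that pass quality control are analyzed, perturbing a gene can change the recorded distribution of its regulators.

Luo et al. (2025) model this situation in the presence of latent confounders. Their algorithm, $\mathcal F$-FCI, uses conditional independence (CI) patterns to separate direct links from inducing paths that contain a Type I node. They ask how to treat paths that contain only Type II nodes. Hou et al. (2026) have since shown that intervening on each variable separately identifies an ancestral graph, in which the edges between ancestors of selection stay undirected. Both works use only CI and invariance statements. This leaves room for methods that use the whole distribution, the number of discarded samples, or adaptively chosen experiments.

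In this paper, we measure what each of these resources can add.

**Contributions.** First, we give the exact worst-case ambiguity of every design that targets all variables (Theorem 1). This answers the Type II question negatively for single-target hard interventions (Corollary 1). Second, we find the experiment size at which retention rates can replace a joint intervention (Theorem 2). Third, we prove a quadratic lower bound for adaptive designs (Theorem 3).

| | Selected distributions | With retention rates |
|---|---|---|
| Most explanations of single-target data | exactly $N!$ | $(N!)^{1-o(1)}$ |
| All targets of size $\le k$ that avoid one pair | never identifying | identifying iff $k\ge N/2$ |
| Experiments of size $\le k$ needed, for $k\ge2$ | $\Theta(N^2/k^2)$ | $\Theta(N^2/k^2)$ |

## 2 Preliminaries and motivation

We fix the model (§2.1) and then show on two variables why it is hard to identify (§2.2). Proofs are in Appendix B and related work is in Appendix C.

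### 2.1 Causal model with latent confounders and post-treatment selection

A *model* is an acyclic structural causal model with finite-valued observed variables $X_1,\dots,X_N$, where $N\ge2$. Its latent confounders are independent and exogenous. Its selection variables are sinks with observed parents, as in Luo et al. (2025). A unit with values $x$ is retained with probability $s(x)=P(S=\mathbf 1\mid X=x)$ in every experiment. A *causal order* is a linear order of $[N]$ in which each variable follows its observed parents.

Densities are taken relative to the uniform distribution, and $\mathbb E$ denotes the uniform average. For a target $I\subseteq[N]$, let $f_I$ be the density of $X$ before selection when $X_I$ is set uniformly at random. Put
$$D_I=s\,f_I .$$
A hard intervention that draws $X_I$ from a density $q$, possibly a point mass, has retention rate $\mathbb E[qD_I]$ and selected density $qD_I/\mathbb E[qD_I]$. Thus all hard interventions on $I$ together reveal $D_I$ up to scale. They reveal $D_I$ itself if retention rates are recorded. We assume $s>0$ and $f_I>0$, in line with the positivity assumption of Luo et al. (2025, Theorem 1).

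**Definition 1 (Design).** A *design* $\mathcal I$ is a family of targets with union $[N]$. A pair $\{i,j\}$ is *missing* if no target contains it. The missing pairs form the graph $H_{\mathcal I}$.

**Definition 2 (Equivalence).** Two models on the same observed state spaces are *$\mathcal I$-equivalent* if $D_I\propto D'_I$ for each $I\in\mathcal I$. They are *$\mathcal I$-equivalent with rates* if $D_I=D'_I$ for each $I\in\mathcal I$. Equivalent models give the *same explanation* if $s\propto s'$. A design is *identifying* (with rates) if models equivalent under it (with rates) always give the same explanation.

Models that give the same explanation have $f_I=f'_I$ for every $I\in\mathcal I$. Models that give different explanations have $f_I\ne f'_I$ for every $I\in\mathcal I$. Identifying the selection is therefore the same as removing its bias.

### 2.2 Limitations of single-target interventions

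For small $\tau,\kappa$, define a mechanism $\Gamma(\tau,\kappa)$ on signs $A,B\in\{\pm1\}$. Let $L$ be a uniform latent sign. Give $A$ the conditional density $1+AL/2$, and give $B$ the conditional density $1+\tau AB+2(\kappa-\tau)BL$. With $z=AB$, averaging over $L$ yields
$$f_\varnothing=1+\kappa z,\qquad f_{\{A\}}=1+\tau z,\qquad f_{\{B\}}=f_{\{A,B\}}=1. \tag{1}$$

Fix small $\alpha,\beta,\gamma$. The *forward pair model* has $\tau=\tanh(\alpha-\beta)$, $\kappa=\tanh(\gamma-\beta)$ and $s\propto e^{\beta z}$. Since $1+z\tanh\theta\propto e^{\theta z}$, it has
$$D_\varnothing\propto e^{\gamma z},\qquad D_{\{A\}}\propto e^{\alpha z},\qquad D_{\{B\}}\propto e^{\beta z}. \tag{2}$$
Exchanging $(A,\alpha)$ with $(B,\beta)$ gives the *backward pair model*. It also satisfies (2), and has $s'\propto e^{\alpha z}$. If $\alpha\ne\beta$, then $A$ causes $B$ in one model and $B$ causes $A$ in the other.

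Two questions follow. How far does this ambiguity compound on $N$ variables? And since (2) ignores normalizing constants, do retention rates remove it?

## 3 Characterization: how many causal models fit the data

We first show how to combine examples (§3.1). We then treat selected distributions alone (§3.2) and together with retention rates (§3.3).

### 3.1 Combining models

Take models on subsets of $[N]$ whose directed edges together form an acyclic graph. Their *product* runs them independently, and $X_i$ is the tuple of the coordinates they assign to $i$. An intervention on $X_i$ sets all its coordinates. The functions $s$, $f_I$ and $D_I$ then multiply across factors.

Products also supply faithfulness, which we define in Appendix A for the comparisons used by Luo et al. (2025).

**Lemma 1 (Can every example be made faithful?).** *For each $\varepsilon>0$ there is a model $\mathcal B$ on $[N]$ whose product with any model is faithful. In that product no CI holds within a regime, and no conditional distribution is invariant between observation and intervention. The model $\mathcal B$ has $s\ge1-\varepsilon$ and no directed edge between observed variables. Each of its confounders has two children, and each of its selection variables has two parents.*

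Call a model *$\varepsilon$-regular* if it is faithful, has $s\ge1-\varepsilon$, and each of its confounders has two children. Below, $\varepsilon>0$ is arbitrary.

### 3.2 The exact ambiguity of a design

Call a family of positive densities $(f_I)$ *$\prec$-randomized* if, whenever $i\in I$, the marginal of $f_I$ on $\{j:j\preceq i\}$ does not depend on $x_i$. A model with causal order $\prec$ has this property, because a randomized variable is independent of its predecessors. The property survives averaging out any variable.

**Lemma 2 (When can a variable be eliminated?).** *Let $(f_I)$ be $\prec$-randomized and $(f'_I)$ be $\prec'$-randomized. Suppose $f'_I=c_I\,g f_I$ for all $I\in\mathcal I$, with constants $c_I$. Let $t$ be last in $\prec'$. If for every $j\succeq t$ some target contains both $t$ and $j$, then $g$ does not depend on $x_t$.*

Let $\mathrm{ao}(H)$ be the number of acyclic orientations of $H$. It equals $|\chi_H(-1)|$, where $\chi_H$ is the chromatic polynomial (Stanley, 1973).

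**Theorem 1 (Exact ambiguity).** *Let $\mathcal I$ be a design.*

1. *Every $\mathcal I$-equivalence class contains at most $\mathrm{ao}(H_{\mathcal I})$ different explanations.*
2. *Some class contains exactly that many. For every acyclic orientation of $H_{\mathcal I}$, this class has an $\varepsilon$-regular model whose directed edges among $X$ are exactly that orientation and whose selection variables have two parents each.*

The upper bound needs no faithfulness and does not depend on the sizes of the state spaces.

In the output of $\mathcal F$-FCI, an interior node of a path is of Type II when both of its edge marks on the path are squares.

**Corollary 1 (Type II paths).** *Consider observation together with all single-target hard interventions.*

1. *There are $N!$ $\varepsilon$-regular models with identical selected distributions, one for each complete DAG on $X$.*
2. *For $N\ge3$, there are two $\varepsilon$-regular models with identical selected distributions such that a given pair has a direct causal link in one and none in the other.*

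*On these models $\mathcal F$-FCI joins every pair by $\square\!-\!\square$, so all interior nodes are of Type II.*

Thus no method can always recover the direction, or even the presence, of a causal link along Type II paths from these data.

### 3.3 Retention rates

Trials and quality-control pipelines usually record how many units were dropped. The case $N=2$ of Theorem 2 shows that these counts do resolve the example of §2.2. With enough further variables, however, a model can use them to cancel the discrepancy in the counts.

**Lemma 3 (When do retention rates miss a reversed arrow?).** *Suppose $\{a,b\}$ is missing from $\mathcal I$ and no two targets have union $[N]$. Then there are models $M,M'$ that are $(\mathcal I\cup\{\varnothing\})$-equivalent with rates and satisfy the following.*

- *In $M$, the function $s$ is constant, $X_a$ affects $X_b$, and all directed edges among $X$ point into $X_b$.*
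- *In $M'$, the function $s'$ is not constant, $X_b$ affects $X_a$, and some causal order starts with $b$ and ends with $a$.*

*Moreover, $s,s'\ge1-\varepsilon$ and every confounder has two children.*

**Theorem 2 (Threshold for retention rates).**

1. *If $\mathcal I$ is identifying with rates, then $H_{\mathcal I}$ is a matching. If this matching is nonempty, two targets have union $[N]$.*
2. *Fix $a\neq b$ and $k\ge1$. The design of all targets of size at most $k$ that do not contain $\{a,b\}$ is identifying with rates if and only if $2k\ge N$.*

*All failures of identification here occur among $\varepsilon$-regular models.*

**Corollary 2 (Single-target data with rates).** *For each integer $1\le m\le N/2$, there are $(m+1)^{N-2m}$ $\varepsilon$-regular models that give different explanations and have the same $D_I$ for all $|I|\le1$. For $m=\lfloor N/\ln N\rfloor$ this number is $(N!)^{1-o(1)}$.*

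## 4 Lower bound: adaptive experiment design

An adaptive procedure chooses each target after seeing the earlier results, and it may use randomness. We let one experiment on $I$ return the whole function $D_I/\mathbb E D_I$, or $D_I$ when rates are recorded. Only $N!$ explanations survive the single-target experiments, so one might hope to finish with $O(N\log N)$ two-target experiments, as in sorting. This is impossible.

**Theorem 3 (Number of experiments).** *Let $N\ge4$ and $2\le k\le N$. Suppose a procedure uses targets of size at most $k$ and solves one of the following tasks on every $\varepsilon$-regular model, with error probability at most $\lambda<1/2$:*

- *output a causal order;*
- *output $s$ up to scale;*
- *output the unbiased single-target distributions $f_{\{1\}},\dots,f_{\{N\}}$.*

*Then on some $\varepsilon$-regular model its expected number of experiments is at least*
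$$(1-2\lambda)\frac{\lfloor N^2/4\rfloor}{\lfloor k^2/4\rfloor}\quad\text{without rates},\qquad (1-2\lambda)\binom{\lfloor N/2\rfloor}{2}\Big/\binom k2\quad\text{with rates}.$$
*Conversely, $O(N^2/k^2)$ non-adaptive experiments determine $s$ up to scale in every model, without rates. For fixed $k$, $(1+o(1))N^2/(k(k-1))$ experiments suffice.*

For error-free recovery of $s$ without rates, the two bounds are within a factor $k/(k-1)+o(1)$. Without selection, the third task takes only $N$ single-target experiments.

## 5 Conclusion and limitations

The worst-case ambiguity left by post-treatment selection is determined by the pairs that are never perturbed together. Retention rates cannot replace such a pair when all targets have size below $N/2$, and adaptivity saves at most a constant factor.

These are worst-case results for hard interventions. The examples use $O(N)$ bits per variable. They are faithful in the sense of Appendix A, but we do not claim that they are generic, or faithful for comparisons between different nonempty targets. The upper bounds assume positivity, known randomization laws, and selection on observed variables.

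Three questions remain open. Is $N!$ attained with binary variables? What is the constant, between $1/4$ and $1/2$, for adaptive two-target designs without rates? Which designs with large targets are identifying with rates?

## References

- M. Aigner, E. Triesch, Z. Tuza (1995). Searching for acyclic orientations of graphs. *Discrete Math.* 144.
- E. Bareinboim, J. Tian, J. Pearl (2014). Recovering from selection bias in causal and statistical inference. *AAAI*.
- R. Carey, M. M. Ansanelli, E. Wolfe, R. J. Evans (2025). Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433.
- L. Chen, J. M. Mooij (2026). Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301.
- H. Dai et al. (2025). When selection meets intervention: additional complexities in causal discovery. arXiv:2503.07302.
- P. Erdős, H. Hanani (1963). On a limit theorem in combinatorial analysis. *Publ. Math. Debrecen* 10.
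- R. J. Evans (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.
- X. Hou, K. Park, H. Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
- M. Kocaoglu, K. Shanmugam, E. Bareinboim (2017). Experimental design for learning causal graphs with latent variables. *NeurIPS*.
- G. Luo, L. Li, G. Chen, H. Dai, K. Zhang (2025). Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. arXiv:2509.25800.
- O. Pikhurko (2009). Finding an unknown acyclic orientation of a given graph. arXiv:0904.1229.
- *Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions* (2026). arXiv:2612.11242.
- K. Shanmugam, M. Kocaoglu, A. G. Dimakis, S. Vishwanath (2015). Learning causal graphs with small interventions. arXiv:1511.00041.
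- R. P. Stanley (1973). Acyclic orientations of graphs. *Discrete Math.* 5.
- Z. Zhou, M. Q. Elahi, M. Kocaoglu (2025). Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037.

## A Definitions

**Definition 3 (Faithfulness).** Let $Q,Q',Z\subseteq[N]$ be disjoint, with $Q$ and $Q'$ nonempty where they occur. Consider three kinds of statements about selected distributions.

- **(F1)** $X_Q$ and $X_{Q'}$ are independent given $X_Z$ in one regime.
- **(F2)** $p(x_Q\mid x_Z)$ is the same under observation and under a hard intervention on $I\ne\varnothing$.
- **(F3)** $p(x_Q\mid x_Z)$ is the same under two hard interventions on the same $I\neq\varnothing$.

Each statement corresponds to a d-separation given $X_Z$ and $S$. For (F1) and (F3), the edges into the targets are deleted. For (F2) and (F3), an indicator $\psi$ pointing to $X_I$ is added, and the separation is between $\psi$ and $X_Q$. A model is *faithful* if, for every target and almost all product randomization laws, each statement that holds has its corresponding d-separation.

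## B Proofs of Main Results

All products below have finitely many factors. We choose the parameters of each factor small enough, and scale its selection probability close enough to $1$, that the product has $s\ge1-\varepsilon$. Multiplying two models by the same $\mathcal B$ preserves both kinds of equivalence and leaves $s/s'$ unchanged.

### B.1 Proof of Lemma 1

Let $\mathcal B$ be the product, over all pairs $\{i,j\}$, of forward pair models with $\alpha=\beta=\theta$ and $\gamma=2\theta$, for a small $\theta>0$. Here $\tau=0$, so there are no directed edges among $X$. Write $Y_{ij}$ for the sign that the pair $\{i,j\}$ contributes to $X_i$.

Statement (F3) with $I\subseteq Z$ is always a d-separation, because every path from $\psi$ is blocked at its second vertex. We show that every other statement fails. After clearing denominators, each statement is a system of polynomial equations in the randomization laws. It therefore suffices to find one choice of laws where it fails.

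Randomize each targeted sign $Y_{ij}$ independently with density proportional to $e^{\eta Y_{ij}}$, where $\eta>0$. Randomize all other targeted coordinates uniformly. After selection, the pairs $(Y_{ij},Y_{ji})$ are independent of each other and of all other coordinates. Each has density proportional to
$$\exp(\theta' Y_{ij}Y_{ji}+\eta_iY_{ij}+\eta_jY_{ji}).$$
Here $\eta_i=\eta\mathbf 1[i\in I]$, and $\theta'$ equals $2\theta$ if $i,j\notin I$ and $\theta$ otherwise. Since $\theta'\neq0$, (F1) fails.

For $j\in Q$ and $i\ne j$, the conditional mean of $Y_{ji}$ given $X_Z$ is
$$\begin{cases}\tanh(\eta_j+\theta'Y_{ij}), & i\in Z,\\ \tanh\big(\eta_j+\operatorname{artanh}(\tanh\theta'\tanh\eta_i)\big), & i\notin Z.\end{cases}$$

For (F2), choose $i$ so that $\{i,j\}$ meets $I$. In the first case the coefficient of $Y_{ij}$ changes from $2\theta$ to $\theta$. In the second case the mean changes from zero to a positive number.

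For (F3) with $I\not\subseteq Z$, choose any $i\ne j$ if $j\in I$, and choose $i\in I\setminus Z$ otherwise. The mean is then strictly increasing in $\eta$, so two values of $\eta$ violate (F3). ∎

### B.2 Proof of Lemma 2

For $j\succeq t$, let $(*_j)$ be the statement that $g=uv$ with $u,v>0$, where $u$ is free of $x_t$ and $v$ depends only on $x_{\preceq j}$. It holds for the $\prec$-last $j$, with $u=1$.

Assume $(*_j)$ and choose a target $I$ containing $t$ and $j$. Since $t$ is last in $\prec'$, the density $f'_I$ is free of $x_t$. So is $vf_I=f'_I/(c_Iu)$.

Average $vf_I$ over the variables after $j$ in $\prec$. The result is $vr$, where $r$ is the marginal of $f_I$ on $x_{\preceq j}$, and it is still free of $x_t$. Because $j\in I$, the function $r$ depends only on $x_{\prec j}$. Now write
$$g=(uvr)\cdot r^{-1}.$$
If $j\succ t$, this is $(*)$ for the immediate predecessor of $j$. If $j=t$, both factors are free of $x_t$. Downward induction on $j$ completes the proof. ∎

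### B.3 Proofs of Theorem 1 and Corollary 1

**Upper bound.** Take equivalent models whose causal orders $\prec,\prec'$ induce the same orientation of $H_{\mathcal I}$. With $g=s/s'$ we have $f'_I=c_Igf_I$. Let $t$ be last in $\prec'$. If $j\succ t$, the two orders disagree on $\{t,j\}$, so this pair is not missing. Also, $t$ lies in some target. By Lemma 2, $g$ is free of $x_t$.

Average out $x_t$ and delete $t$ from the targets. The relation $f'_I=c_Igf_I$ and the other hypotheses persist. By induction, $g$ is constant. Hence each acyclic orientation accounts for at most one explanation.

**Lower bound.** Fix small $\alpha\ne\beta$ and $\gamma$. On each edge of $H_{\mathcal I}$, assign the roles $A,B$ to the endpoints once and for all. Given an acyclic orientation, place the forward or backward pair model on each edge accordingly. Take the product of these models and $\mathcal B$.

A target contains at most one endpoint of each edge. By (2), $D_I$ is then the same up to scale for all orientations. Two different orientations have the selection factors $e^{\alpha z}$ and $e^{\beta z}$ on some edge. Distinct edges use disjoint coordinates, so the two selection functions are not proportional. ∎

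**Corollary 1.** Part 1 is the case where $H_{\mathcal I}$ is complete.

For part 2, let a third variable be a uniform sign $\sigma$ without parents. In the forward pair model, replace $B$ by $\sigma B$ in the mechanism of $B$ and in $s$. In the backward pair model, do the same with $A$. Both models satisfy (2) with $z=\sigma AB$, and both have $D_{\{\sigma\}}=D_\varnothing$. The first has the direct link $\sigma\to B$. The second has no directed edge between $\sigma$ and $B$. Multiply both by $\mathcal B$.

By Lemma 1, for almost all randomization laws the skeleton is complete and every test in Step 2.1 of $\mathcal F$-FCI reports dependence. Step 2.2 then assigns $\square\!-\!\square$ to every pair. ∎

### B.4 Proof of Lemma 3

We first show that a variable can respond to *which* of its predecessors were targeted.

**Lemma 4 (Appending a variable).** *Take a model without selection on an index set $W$, and let $j\notin W$. For each $J\subseteq W$, let $K^J(x_j\mid x_W)$ be a conditional density with $|K^J-1|<5^{-|W|}$. After giving each old variable one extra sign, we can append $X_j$ so that, for $I\subseteq W$,*
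$$f^{\rm new}_I=f_IK^I,\qquad f^{\rm new}_{I\cup\{j\}}=f_I.$$
*All new directed edges among $X$ point into $X_j$, and each new confounder has two children.*

*Proof.* For $i\in W$, take an independent uniform latent sign $\xi_i$. Give $X_i$ an extra sign $e_i$ with conditional density $1+e_i\xi_i/2$. Put $d_i=2e_i\xi_i$, and give $X_j$ the conditional density
$$\sum_{J\subseteq W}K^J\prod_{i\in J}(1-d_i)\prod_{i\in W\setminus J}d_i. \tag{3}$$
The coefficients of the $K^J$ sum to $1$, and their absolute values sum to at most $5^{|W|}$. So (3) is a positive conditional density.

Now intervene on $I\subseteq W$. The extra signs are uniform and independent of the old coordinates. Given all observed coordinates in $W$, the $d_i$ are independent, with mean $1$ for $i\notin I$ and mean $0$ for $i\in I$. Since (3) is multilinear in the $d_i$, its conditional mean is $K^I$. If $j$ is targeted too, (3) is replaced by $1$. ∎

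We now prove Lemma 3. Close $\mathcal I$ under subsets, which preserves the hypotheses. Let $C=[N]\setminus\{a,b\}$.

**Step 1: a reference family.** The variables are tuples of signs:
$$X_a=(A_0,(A_c)_{c\in C}),\qquad X_b=(B_0,(B_c)_{c\in C}),\qquad X_c=(U_c,V_c).$$
Put $z=A_0B_0$, and let $w$ denote all signs other than $A_0,B_0$. For a small $\rho>0$, define
$$P^a_I=\prod_{c\in C\setminus I}(1+\rho A_cU_c),\qquad P^b_I=\prod_{c\in C\setminus I}(1+\rho B_cV_c),$$
$$y_c=A_cU_c/\rho,\qquad y'_c=B_cV_c/\rho.$$
For fixed $x_C$, the function $P^a_I$ is a density for $(A_c)_{c\in C}$. Under it the $y_c$ are independent with means $\mathbf 1[c\notin I]$. The same holds for $P^b_I$ and the $y'_c$.

**Step 2: a function that detects intervention on $b$.** Let $\mathcal T=\{C\setminus J:\ J\in\mathcal I,\ b\in J\}$, and set
$$h(w)=\sum_{T\in\mathcal T}\ \prod_{c\in T}y_c(1-y'_c)\prod_{c\in C\setminus T}(1-y_c).$$
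Write $\mathbb E_A$ and $\mathbb E_B$ for the uniform averages over $(A_c)_{c\in C}$ and $(B_c)_{c\in C}$. For $I\in\mathcal I$ we claim
$$\mathbb E_A[P^a_Ih]=\prod_{c\in C\setminus I}(1-y'_c)\qquad\text{if } b\in I, \tag{4}$$
$$\mathbb E_B[P^b_Ih]=0\qquad\text{if } a\in I. \tag{5}$$

The function $h$ is multilinear in $(y,y')$. In (4) we may therefore substitute $y_c=\mathbf 1[c\notin I]$, and only the term $T=C\setminus I$ survives.

In (5) we substitute $y'_c=\mathbf 1[c\notin I]$. The term $T=C\setminus J$ vanishes unless $C\setminus J\subseteq I$. Since $a\in I$ and $b\in J$, that inclusion would give $I\cup J=[N]$, which is excluded.

**Step 3: two families with a common ratio.** For a small $\delta>0$, define the following functions of $w$:
$$G=\frac{1-\delta h}{1-\delta},\qquad \tau=\sqrt{\frac{\delta-\delta^2h^2}{1-\delta^2h^2}},\qquad \kappa=\frac{1-1/G}{\tau},\qquad \kappa'=G(\kappa-\tau).$$
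For fixed $\rho$ and $\delta\to0$, uniformly in $w$, we have $G=1+O(\delta)$, $\tau\sim\sqrt\delta$ and $\kappa,\kappa'=O(\sqrt\delta)$.

Put $g=G(1-\tau z)$. From $1-\tau^2=(1-\delta)/(1-\delta^2h^2)$ and $G(1-\tau\kappa)=1$ we obtain
$$g\,(1+\delta h)(1+\tau z)=1,\qquad g\,(1+\kappa z)=1+\kappa'z.$$
Hence the following families satisfy $f'_I=gf_I$ exactly. The three rows cover all $I\in\mathcal I$, because $\{a,b\}$ is missing.

| Target | $f_I$ | $f'_I$ |
|---|---|---|
| $a,b\notin I$ | $P^a_IP^b_I(1+\kappa z)$ | $P^a_IP^b_I(1+\kappa'z)$ |
| $a\in I$ | $P^b_I(1+\delta h)(1+\tau z)$ | $P^b_I$ |
| $b\in I$ | $P^a_I$ | $P^a_I\,G(1-\tau z)$ |

It remains to realize each column by one model. Every conditional density used below is arbitrarily close to $1$ if we first take $\rho$ small and then $\delta$ small. So Lemma 4 applies. We set $K^J=1$ whenever it is not specified.

**Step 4: realizing $f$.** Start on $C\cup\{a\}$. For each $c$, a confounder of $X_a$ and $X_c$ generates $(A_c,U_c)$ with density $1+\rho A_cU_c$. All other signs are independent and uniform. This model has no directed edges among $X$. Its density is $P^a_I$ if $a\notin I$, and $1$ if $a\in I$.

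Append $X_b$. For $J\in\mathcal I$ with $b\notin J$, use
$$K^J=\begin{cases}P^b_J(1+\kappa z),& a\notin J,\\ P^b_J(1+\delta h)(1+\tau z),& a\in J.\end{cases}$$
These are conditional densities: average over $B_0$ first, and then use (5) in the second case. The result is the column $f_I$.

**Step 5: realizing $f'$.** For $T\subseteq C$, put
$$\Lambda_T=\frac{1-\delta\prod_{c\in T}(1-y'_c)}{1-\delta}.$$
Then $\Lambda_\varnothing=1$. For $c\notin T$, the average of $\Lambda_{T\cup\{c\}}$ over $x_c$ is $\Lambda_T$.

Start with $X_b$ uniform and append the variables $X_c$ one at a time. When appending $X_c$, let $T$ be the set of earlier elements of $C$ that are not in $J$, and use
$$K^J=\begin{cases}1+\rho B_cV_c,& b\notin J,\\ \Lambda_{T\cup\{c\}}/\Lambda_T,& b\in J.\end{cases}$$
The resulting density on $\{b\}\cup C$ is $P^b_I$ if $b\notin I$. If $b\in I$, it telescopes to $\Lambda_{C\setminus I}$.

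Finally append $X_a$. For $J\in\mathcal I$ with $a\notin J$, use
$$K^J=\begin{cases}P^a_J(1+\kappa'z),& b\notin J,\\ P^a_J\,G(1-\tau z)/\Lambda_{C\setminus J},& b\in J.\end{cases}$$
These are conditional densities: average over $A_0$ first, and note that (4) gives $\mathbb E_A[P^a_JG]=\Lambda_{C\setminus J}$ when $b\in J$. The result is the column $f'_I$.

**Step 6: selection.** To make the state spaces equal, give $X_i$ one extra sign for each $j\ne i$ in both models. Signs not used by Lemma 4 are independent and uniform. No density in the table depends on the extra signs.

Let $s$ be the constant $\min g$, and let $s'=s/g$. Since $\mathbb E[gf_I]=1$, we have $\min g\le1$. So both functions are at most $1$, and both tend to $1$ as $\delta\to0$. They satisfy $s'f'_I=sf_I$ for all $I\in\mathcal I$.

Because $\tau>0$, the function $s'$ is not constant. For the same reason, $z$ has positive mean under $f_{\{a\}}$ and negative mean under $f'_{\{b\}}$. So $X_a$ affects $X_b$ in $M$, and $X_b$ affects $X_a$ in $M'$. ∎

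### B.5 Proof of Theorem 2

**Part 1.** The second assertion follows from Lemma 3, after multiplying both models by $\mathcal B$.

For the first assertion, suppose $\{i,j\}$ and $\{j,l\}$ are both missing. Fix a small constant $\tau>0$ and define two products.

- $M$ uses $\Gamma(\tau,\tau)$ on $i\to j$ and $\Gamma(\tau,0)$ on $j\to l$.
- $M'$ uses $\Gamma(-\tau,0)$ on $j\to i$ and $\Gamma(-\tau,-\tau)$ on $l\to j$.

Let $z_1,z_2$ be the sign products of the two factors, and let $I\in\mathcal I$. By (1), in the first factor $(1-\tau z_1)f_I/f'_I$ equals $1$ if $j\in I$ and $1-\tau^2$ otherwise. In the second factor $(1-\tau z_2)f_I/f'_I$ equals $1-\tau^2$ if $j\in I$ and $1$ otherwise. So the products satisfy $f'_I=gf_I$ with the nonconstant function
$$g=\frac{(1-\tau z_1)(1-\tau z_2)}{1-\tau^2}.$$
Take $s=\min g$ and $s'=s/g$, and multiply by $\mathcal B$.

**Part 2.** If $2k<N$, no two targets have union $[N]$, and Part 1 applies.

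Let $2k\ge N$, and take two models that are equivalent with rates. Then $f'_I=gf_I$ with $g=s/s'$. If their causal orders agree on $\{a,b\}$, then $g$ is constant by §B.3. So assume $a\prec b$ and $b\prec' a$.

*Reduction.* The only missing pair is $\{a,b\}$. By Lemma 2 we can eliminate the $\prec'$-last variable repeatedly, until it is $a$. With the two models exchanged, we then eliminate the $\prec$-last variable until it is $b$. Let $W$ be the set that remains. Then $g$ depends only on $x_W$, and the marginals on $W$ satisfy $f'_I=gf_I$. In $W$, the element $b$ is last in $\prec$ and $a$ is last in $\prec'$.

*Two complementary experiments.* Split $W\setminus\{a,b\}$ into a $\prec$-initial part $C_1$ and a remainder $C_2$, each of size at most $k-1$. This is possible because $N-2\le2(k-1)$. The targets $I=\{a\}\cup C_1$ and $J=\{b\}\cup C_2$ belong to the design and partition $W$.

In the chain rule, a randomized variable contributes the factor $1$. So there are conditional densities with
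$$f_J=\prod_{i\in I}K_i(x_i\mid x_{\prec i}),\qquad f_I=\prod_{j\in J}K_j(x_j\mid x_{\prec j}).$$
The same holds for $f'_J$ and $f'_I$, with factors $K'$ and the order $\prec'$. Each of $f_If_J$ and $f'_If'_J$ is thus a full chain of conditional densities, and has average $1$. Put $\mu=f_Jf'_I$. Then
$$\mathbb E[\mu/g]=\mathbb E[f_Jf_I]=1,\qquad \mathbb E[\mu g]=\mathbb E[f'_Jf'_I]=1. \tag{6}$$

*The mixed product is a density.* For every $x_I$, the function $f'_I=\prod_{j\in J}K'_j$ has average $1$ over $x_J$. There are two cases.

- Suppose $a$ precedes all of $C_2$ in $\prec$. Then $f_J$ depends only on $x_I$. Averaging $\mu$ over $x_J$ and then over $x_I$ gives $1$.
- Otherwise $a$ follows all of $C_1$ in $\prec$. Since $a$ is last in $\prec'$, the variable $x_a$ occurs in $\mu$ only through $K_a$. Average it out. What remains of $f_J$ depends only on $x_{C_1}$. Averaging over $x_J$ and then over $x_{C_1}$ gives $1$.

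So $\mathbb E\mu=1$. Together with (6), this gives
$$\mathbb E\Big[\mu\,\frac{(g-1)^2}{g}\Big]=1-2+1=0.$$
As $\mu>0$, we conclude that $g=1$. ∎

### B.6 Proof of Corollary 2

Apply Lemma 3 to three variables $a,b,c$ and the design $\{\varnothing,\{a\},\{b\},\{c\}\}$. Call the two resulting models the *forward* and *backward triple models*. The forward model has only the directed edges $a\to b$ and $c\to b$. The backward model has causal order $b,c,a$. They have equal $D_I$ whenever $|I|\le1$.

Choose $2m$ distinct indices $c_1,a_1,\dots,c_m,a_m$. Let $\varphi$ be any map from the other $N-2m$ indices to $\{0,\dots,m\}$. For each such index $b$ and each $r\in[m]$, place a triple model on $(a_r,b,c_r)$. Use the forward model if $r\le\varphi(b)$ and the backward model otherwise.

The product is acyclic: insert each $b$ into the list $c_1,a_1,\dots,c_m,a_m$ after its first $\varphi(b)$ pairs. For $|I|\le1$, the function $D_I$ does not depend on $\varphi$. Different maps give non-proportional selection functions, because the factors use disjoint coordinates. Multiply by $\mathcal B$.

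Finally, $m=\lfloor N/\ln N\rfloor$ gives $(N-2m)\ln(m+1)=N\ln N-O(N\ln\ln N)$. ∎

### B.7 Proof of Theorem 3

**A counting argument.** Suppose we have a model $M_0$ and alternatives $M_e$, for $e\in\mathcal E$, such that no output is correct for both $M_0$ and $M_e$. Say that a target *exposes* $e$ if its results in $M_0$ and $M_e$ differ. Suppose each target exposes at most $r$ alternatives.

Run the procedure on $M_0$ and on $M_e$ with the same random seed. The runs coincide unless the run on $M_0$ exposes $e$. An output correct for $M_0$ has probability at least $1-\lambda$ in the first run and at most $\lambda$ in the second. So the run on $M_0$ exposes $e$ with probability at least $1-2\lambda$. Summing over $e$, its expected number of experiments is at least $(1-2\lambda)|\mathcal E|/r$.

In both constructions below we multiply all models by $\mathcal B$. Each alternative reverses a nonzero causal effect, changes $s$ by a nonconstant factor, and preserves the single-target data. So for each of the three tasks, no output is correct for both models.

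**Without rates.** Split $[N]$ into $\mathcal L$ and $\mathcal R$, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Let $M_0$ have a forward pair model with $\alpha\ne\beta$ on each $(a,b)\in\mathcal L\times\mathcal R$. Let $M_{ab}$ use the backward model on that one pair. It is acyclic, with order
$$\mathcal L\setminus\{a\},\ b,\ a,\ \mathcal R\setminus\{b\}.$$
By (2), only targets containing both $a$ and $b$ expose it. Thus $|\mathcal E|=\lfloor N^2/4\rfloor$, and we may take $r=\lfloor k^2/4\rfloor$.

**With rates.** Let $\mathcal L,\mathcal R\subseteq[N]$ be disjoint copies of $\mathbb Z_p$, where $p=\lfloor N/2\rfloor$. For each pair $\{a,c\}\subseteq\mathcal L$, form the triple $\{a,b,c\}$ with $b=a+c\in\mathcal R$. Any two elements of a triple determine the third, so distinct triples share at most one element.

Let $M_0$ have a forward triple model on each triple. All its directed edges go from $\mathcal L$ to $\mathcal R$. Let $M_e$ use the backward model on one triple $e=\{a,b,c\}$. The other triples through $b$ avoid $a$ and $c$, so $M_e$ is acyclic, with order
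$$\mathcal L\setminus\{a,c\},\ b,\ c,\ a,\ \mathcal R\setminus\{b\}.$$
A target exposes $e$ only if it contains two elements of $e$, and each pair lies in at most one triple. Thus $|\mathcal E|=\binom p2$, and we may take $r=\binom k2$.

**Upper bound.** By Theorem 1, a design with no missing pair is identifying. Split $[N]$ into $\lceil N/\lfloor k/2\rfloor\rceil$ blocks of size at most $\lfloor k/2\rfloor$, and target every union of two blocks. This takes $O(N^2/k^2)$ experiments. For fixed $k$, Erdős and Hanani (1963) showed that all pairs in $[N]$ can be covered by $(1+o(1))\binom N2/\binom k2$ sets of size $k$. ∎

## C Related Work

**When there is no selection.** Design is governed by separating systems, which target one member of a pair without the other. Without confounders, $O((N/k)\log N)$ experiments of size $k\le N/2$ suffice (Shanmugam et al., 2015). With confounders, Kocaoglu et al. (2017) obtain the ancestral relations from $O(\log N)$ unrestricted experiments. Zhou et al. (2025) study the constraints that arise from comparing hard interventions with different targets.

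**When selection is involved.** Bareinboim et al. (2014) and Chen and Mooij (2026) study identification when a graph or an ancestral graph is given. Dai et al. (2025) study discovery when selection precedes the intervention.

**When latent confounders and post-treatment selection are both involved.** The closest works are Luo et al. (2025), Hou et al. (2026) and Carey et al. (2025). The first two characterize what CI and invariance statements determine. Our lower bounds apply to every use of the distributions. Carey et al. characterize distinguishability when the temporal order is known and every variable can be both observed and overwritten. We treat an unknown order and restricted designs. Our proofs use no theorem from these three papers.

**Origins of the techniques.** The bipartite adversary in §B.7 comes from the acyclic orientation game (Aigner et al., 1995; Pikhurko, 2009). Our additions are its realization by causal models and the version with triples that withstands retention rates. Lemma 4 follows the idea of realizing latent-variable models by perturbing the uniform distribution (Evans, 2018). Enlarging a non-identifiability example to make it faithful, as in Lemma 1, is also done for causal identification problems in arXiv:2612.11242.
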